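# A SHORT CONVERGENCE PROOF FOR THE QUADRATIC-LOGARITHMIC PENALTY PATH-FOLLOWING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tseng showed that a path-following algorithm with quadratic and logarithmic penalties converges linearly on a primal nondegenerate linear program, provided that it starts near the path and reduces the penalty parameters by a certain rule. A shorter proof of this theorem is given, with a necessary correction to one index in the primal estimate. A single inequality, which compares the iterate with a fixed optimal pair, replaces the quadratic programming duality, the compactness argument, and the case analysis of the original proof. Nondegeneracy is needed at only one optimal solution. With a different reduction rule and starting condition, it can be replaced by a full row rank assumption.

**Key words.** linear program, path-following, penalty function, linear convergence

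**AMS subject classifications.** 90C05, 90C51

## 1. Introduction

Penalty methods that combine a logarithmic barrier with a quadratic penalty go back at least to Fiacco and McCormick [FiM68]. For linear programming, Setiono [Set93] and Tseng [Tse93] independently studied such a method, in which the penalty parameters are reduced after every Newton step. Setiono analyzed its asymptotic rate. Tseng proved global linear convergence under primal nondegeneracy, for a suitable starting point and reduction rule [Tse93, Thm. 3.4]. Later related work includes error bounds for regularized linear programs [Tse99] and penalty-barrier methods with multiplier updates [Neu18], but we know of no other proof of Tseng's theorem.

The difficulty in that theorem is to bound a quantity $\theta$, which measures the inverse of the scaled Newton system, uniformly along the iterates. The argument in [Tse93] has four stages:

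1. The objective values are estimated through duality for a pair of convex quadratic programs.
2. The iterates are bounded by contradiction, using a limit of normalized points.
3. Nondegeneracy is extended uniformly from the optimal solutions to all nearly optimal ones.
4. Separate bounds are derived for small and for large penalty parameters.

In this paper we replace all four stages by the inequality (3.3) below, whose proof consists of expanding one inner product. It bounds the slack variables on the support of one fixed optimal solution, for all values of the penalty parameters. These are the only variables needed to bound $\theta$, and the resulting constant is explicit. The same inequality bounds the optimality residuals, and so also gives convergence.

The inner product argument is a penalized version of the orthogonality argument familiar from feasible interior point methods; see Güler and Ye [GuY93] and [Wri97, Chap. 5]. The analysis of a single Newton step, the matrix inequality (3.5), and the outline of the induction are Tseng's, and we rederive them in a shorter form. The only results used without proof are linear programming duality and, in the final passage from residuals to distances, Hoffman's error bound.

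In §2 we describe the algorithm, and in §3 we prove the theorem. In §4, which is not needed for that proof, we treat degenerate problems.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $e$ is the vector of ones, and $A_j$ is column $j$ of $A$. We write $T=\mathrm{Diag}(t)$, and likewise $T^+$ and $T^k$. The componentwise square of a vector $h$ is $h\circ h$, so $\|h\circ h\|\le\|h\|^2$. The relation $P\succeq Q$ means that $P-Q$ is positive semidefinite.

## 2. Algorithm description

Given $A\in\Re^{n\times m}$, $B\in\Re^{l\times m}$, and vectors $b,c,d$ of matching dimensions, consider the linear programs

$$(\mathcal D)\qquad \text{minimize } -b^Tp\quad\text{subject to } t+A^Tp=c,\ \ Bt=d,\ \ t\ge0,$$

$$(\mathcal P)\qquad \text{minimize } c^Tx+d^Ty\quad\text{subject to } Ax=b,\ \ z:=x+B^Ty\ge0 .$$

For feasible points, the duality gap $c^Tx+d^Ty-b^Tp$ equals $t^Tz$. The following standing assumption is implied by the one in [Tse93].

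*Assumption A.* $(\mathcal P)$ has an optimal solution, and $A$ has full row rank.

Fix an optimal solution $(x^*,y^*)$ of $(\mathcal P)$ and put $z^*=x^*+B^Ty^*$. By duality, $(\mathcal D)$ has an optimal solution $(t^*,p^*)$, and $(t^*)^Tz^*=0$. We call $(x^*,y^*)$ *nondegenerate* if the columns $A_j$ with $z_j^*>0$ span $\Re^n$.

For $\epsilon,\gamma>0$, the penalized problem is to minimize

$$\tfrac12\|t+A^Tp-c\|^2-\epsilon\gamma\sum_{j=1}^m\ln t_j-\epsilon b^Tp$$

subject to $Bt=d$ and $t>0$. A Newton step from a point $(t,p)$ satisfying these constraints produces $t^+=t+\Delta t$, $p^+=p+\Delta p$, and a multiplier $u^+$, where

$$\begin{aligned}(I+\epsilon\gamma T^{-2})\Delta t+A^T\Delta p+B^Tu^+&=c-t-A^Tp+\epsilon\gamma T^{-1}e,\\ A\Delta t+AA^T\Delta p&=A(c-t-A^Tp)+\epsilon b,\\ B\Delta t&=0.\end{aligned}\tag{2.1}$$

Since $A$ has full row rank, the Hessian is positive definite. Hence (2.1) is solvable and determines $(\Delta t,\Delta p)$. If $u^+$ is not unique, any choice will do.

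**QLPPF Algorithm** [Tse93]. Start from $\epsilon_1,\gamma_1>0$ and $(t^1,p^1)$ with $t^1>0$ and $Bt^1=d$. For $k=1,2,\dots$, obtain $(t^{k+1},p^{k+1},u^{k+1})$ from $(t^k,p^k)$ by the step (2.1) with parameters $(\epsilon_k,\gamma_k)$. Then select $\alpha_k\in(0,1)$ and put

$$\epsilon_{k+1}=\alpha_k\epsilon_k,\qquad\gamma_{k+1}=\alpha_k\gamma_k.$$

The ratio $\omega=\epsilon_k/\gamma_k$ is independent of $k$. The multipliers are numbered as in the proof of [Tse93, Thm. 3.4].

## 3. Global convergence

Given $\epsilon>0$, we attach to a triple $(t,p,u)$ the *primal estimate*

$$x=(t+A^Tp-c)/\epsilon,\qquad y=u/\epsilon,\qquad z=x+B^Ty.\tag{3.1}$$

Tseng measures proximity to the path by

$$\rho_{\epsilon,\gamma}(t,p,u)=\max\left\{\frac{\|r\|}{\epsilon\gamma},\ \frac{\|s\|}{\sqrt{\epsilon\gamma}}\right\},$$

where

$$r=T(c-t-A^Tp-B^Tu)+\epsilon\gamma e,\qquad s=A(c-t-A^Tp)+\epsilon b.$$

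Substituting (3.1), we have for every $\alpha>0$

$$\rho_{\alpha\epsilon,\alpha\gamma}(t,p,u)=\max\left\{\Big\|e-\frac{Tz}{\alpha^2\gamma}\Big\|,\ \sqrt{\epsilon/\gamma}\,\Big\|b-\frac{Ax}{\alpha}\Big\|\right\}.\tag{3.2}$$

Call $(t,p,u)$ *$(\epsilon,\gamma)$-central* if

$$t>0,\qquad Bt=d,\qquad Ax=b,\qquad\|Tz-\gamma e\|\le\gamma.$$

In that case $0\le t_jz_j\le2\gamma$ for all $j$, so $(x,y)$ is feasible for $(\mathcal P)$. The following lemma is the basis of our proof. All three terms on its left-hand side are nonnegative.

**LEMMA 3.1.** *Let $K=\max\{2m,\|x^*\|^2/2\}$. Every $(\epsilon,\gamma)$-central triple satisfies*

$$t^Tz^*+(t^*)^Tz+\frac\epsilon2\|x\|^2\ \le\ 2m\gamma+\frac\epsilon2\|x^*\|^2\ \le\ K(\epsilon+\gamma).\tag{3.3}$$

*Proof.* We have $B(t-t^*)=0$, $\ t-t^*=\epsilon x-A^T(p-p^*)$, and $A(x-x^*)=0$. Therefore

$$(t-t^*)^T(z-z^*)=(t-t^*)^T(x-x^*)=\epsilon x^T(x-x^*)\ge\frac\epsilon2\left(\|x\|^2-\|x^*\|^2\right).$$

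Expand the left-hand side and use $(t^*)^Tz^*=0$ and $t^Tz\le2m\gamma$. □

We next define the quantity that appears in the reduction rule. For $t>0$ and $\lambda>0$, let $D=(I+\lambda T^{-2})^{-1}$ and let $E$ be the orthogonal projection onto the null space of $BD^{1/2}$. Put

$$G=AD^{1/2}E,\qquad F=(AA^T-GG^T)^{-1},\qquad\theta_\lambda(t)=\left(\|E+G^TFG\|+\|G^TF\|\right)^2.\tag{3.4}$$

This is the function defined in [Tse93, (3.5)–(3.8)]. The inverse exists because $I\succeq E$ gives

$$AA^T-GG^T\ \succeq\ A(I-D)A^T=\sum_{j=1}^m\frac{A_jA_j^T}{1+t_j^2/\lambda},\tag{3.5}$$

and the last matrix is positive definite.

### 3.1. One Newton step

Consider a step (2.1) with parameters $(\epsilon,\gamma)$. Let $h=T^{-1}\Delta t$, and let $(x^+,y^+,z^+)$ be the estimate (3.1) of $(t^+,p^+,u^+)$, formed with the same $\epsilon$. The first two equations of (2.1) say exactly that

$$Tz^+=\gamma(e-h),\qquad Ax^+=b.\tag{3.6}$$

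Since $t^+=T(e+h)$, it follows that

$$T^+z^+=\gamma(e-h\circ h),\tag{3.7}$$

just as for the ordinary logarithmic barrier method (cf. [Tse89], [RoV92]).

**LEMMA 3.2.** (a) *For every $u$, we have $\|h\|\le\sqrt{\theta_{\epsilon\gamma}(t)}\;\rho_{\epsilon,\gamma}(t,p,u)$.*

(b) *If $\|h\|<1$, then $(t^+,p^+,u^+)$ is $(\epsilon,\gamma)$-central and, for all $\alpha\in(0,1]$,*

$$\rho_{\alpha\epsilon,\alpha\gamma}(t^+,p^+,u^+)\le\max\left\{\frac{\|h\|^2+\sqrt m}{\alpha^2}-\sqrt m,\ \ \Big(\frac1\alpha-1\Big)\sqrt{\epsilon/\gamma}\,\|b\|\right\}.$$

*Proof.* (a) Put $\lambda=\epsilon\gamma$, $w=D^{-1/2}\Delta t$, and $S=T^{-1}D^{1/2}=(T^2+\lambda I)^{-1/2}$. Then $h=Sw$ and $\|S\|\le\lambda^{-1/2}$. Also $Ew=w$, because $B\Delta t=0$. Multiply the first equation of (2.1) by $ED^{1/2}$, which annihilates $B^T$. The first two equations become

$$w+G^T\Delta p=ESr,\qquad Gw+AA^T\Delta p=s.$$

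Hence $\Delta p=F(s-GSr)$ and $w=(E+G^TFG)Sr-G^TFs$. This gives

$$\|h\|\le\|E+G^TFG\|\,\frac{\|r\|}{\lambda}+\|G^TF\|\,\frac{\|s\|}{\sqrt\lambda},$$

which implies (a).

(b) We have $t^+=T(e+h)>0$ and $Bt^+=d$, so centrality follows from (3.6) and (3.7). By (3.7),

$$e-\frac{T^+z^+}{\alpha^2\gamma}=\frac{h\circ h-(1-\alpha^2)e}{\alpha^2}.$$

Insert this and $Ax^+=b$ into (3.2), and apply the triangle inequality. □

### 3.2. A bound on θ

**LEMMA 3.3.** *Suppose that $(x^*,y^*)$ is nondegenerate. There is a constant $M\ge1$ such that, for all $\epsilon,\gamma>0$, all $(\epsilon,\gamma)$-central $(t,p,u)$, and all $\lambda\ge\epsilon\gamma/2$,*

$$\theta_\lambda(t)\le\psi(\epsilon/\gamma),\qquad\text{where }\ \psi(\omega)=M\left(\sqrt\omega+1/\sqrt\omega\right)^4.\tag{3.8}$$

*Proof.* Let $J=\{j\mid z_j^*>0\}$ and $\zeta=\min_{j\in J}z_j^*$, and let $\sigma>0$ be the least eigenvalue of $\sum_{j\in J}A_jA_j^T$. Put $L=1+2K^2/\zeta^2$ and $\kappa=(\epsilon+\gamma)^2/(\epsilon\gamma)\ge1$.

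For $j\in J$, Lemma 3.1 gives $t_j\le K(\epsilon+\gamma)/\zeta$, so $1+t_j^2/\lambda\le L\kappa$. Keeping only these terms in (3.5), we get $\|F\|\le L\kappa/\sigma$. Since $\|E\|\le1$ and $\|G\|\le\|A\|$,

$$\theta_\lambda(t)\le M\kappa^2\qquad\text{with}\quad M=\left(1+(\|A\|^2+\|A\|)L/\sigma\right)^2.$$

This is (3.8). □

### 3.3. The convergence theorem

For $k\ge2$, let $(x^k,y^k,z^k)$ be the estimate (3.1) of the $k$th iterate, formed with the parameter of the step that produced it:

$$x^k=(t^k+A^Tp^k-c)/\epsilon_{k-1},\qquad y^k=u^k/\epsilon_{k-1},\qquad z^k=x^k+B^Ty^k.\tag{3.9}$$

**THEOREM 3.4.** *Suppose that $(\mathcal P)$ has a nondegenerate optimal solution. Let $M\ge1$ be any constant for which the conclusion of Lemma 3.3 holds, let $\psi$ be as in (3.8), and let $\omega=\epsilon_1/\gamma_1$. Suppose that $0<\beta<1/\psi(\omega)$ and that, for some $u^1$, the conditions*

$$t^k>0,\qquad Bt^k=d,\qquad\theta_{\epsilon_k\gamma_k}(t^k)\le\psi(\omega),\qquad\rho_{\epsilon_k,\gamma_k}(t^k,p^k,u^k)\le\beta\tag{3.10}$$

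*hold for $k=1$. Run the QLPPF Algorithm with $\alpha_k=a(\theta_{\epsilon_k\gamma_k}(t^k))$, where*

$$a(\theta)=\max\left\{\sqrt{\frac{\theta\beta^2+\sqrt m}{\beta+\sqrt m}},\ \ \frac{\|b\|}{\|b\|+\beta/\sqrt\omega}\right\}.\tag{3.11}$$

*Then the algorithm is well defined and $\alpha_k\le\bar\alpha:=a(\psi(\omega))<1$ for all $k$, so $\epsilon_k$ and $\gamma_k$ decrease to zero linearly. Moreover, the distances from $(x^{k+1},y^{k+1})$ and $(t^{k+1},p^{k+1})$ to the optimal sets of $(\mathcal P)$ and $(\mathcal D)$, respectively, are at most $C(\epsilon_k+\gamma_k)$, where $C$ depends only on $A,B,b,c,d$.*

*Proof.* Since $\psi(\omega)\ge1$ and $\psi(\omega)\beta<1$, we have $\beta<1$ and $\bar\alpha<1$.

Assume (3.10) for some $k$. Write $\theta=\theta_{\epsilon_k\gamma_k}(t^k)$ and $h^k=(T^k)^{-1}(t^{k+1}-t^k)$. As $a$ is nondecreasing, $\alpha_k\le\bar\alpha$. Lemma 3.2(a) gives $\|h^k\|^2\le\theta\beta^2<1$, so by Lemma 3.2(b) the new triple is $(\epsilon_k,\gamma_k)$-central. The rule (3.11) makes both entries of the maximum in Lemma 3.2(b) at most $\beta$. Finally, $\alpha_k^2\ge\sqrt m/(1+\sqrt m)\ge1/2$, so (3.8) applies to $t^{k+1}$ with $\lambda=\epsilon_{k+1}\gamma_{k+1}$. Thus (3.10) holds for $k+1$, and by induction for all $k$.

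It remains to bound the distances. By the formula for the duality gap, the optimal set of $(\mathcal P)$ is defined by the constraints of $(\mathcal P)$ together with $(t^*)^Tz=0$. That of $(\mathcal D)$ is defined by the constraints of $(\mathcal D)$ together with $t^Tz^*=0$. By centrality, iterate $k+1$ satisfies all these conditions except possibly three, whose residuals are bounded by Lemma 3.1:

$$0\le(t^*)^Tz^{k+1}\le K(\epsilon_k+\gamma_k),\qquad0\le(t^{k+1})^Tz^*\le K(\epsilon_k+\gamma_k),$$

$$\|t^{k+1}+A^Tp^{k+1}-c\|=\epsilon_k\|x^{k+1}\|\le\sqrt{2K}\,(\epsilon_k+\gamma_k).$$

Hoffman's bound [Hof52] states that, for a fixed consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the norm of that point's constraint violations. Applying it to the two optimal sets completes the proof. □

*Note 1.* The central triples are exactly those considered in [Tse93, Lemma 3.3(b)], so Tseng's constant $M_2$ is an admissible value of $M$. The starting conditions and the rule (3.11) are his (3.27)–(3.31). He assumes that every optimal solution of $(\mathcal P)$ is nondegenerate, whereas we use only one.

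*Note 2.* The printed statement of [Tse93, Thm. 3.4] has $\epsilon_k$ where (3.9) has $\epsilon_{k-1}$. This is an indexing slip: the proof there, through its (3.33) and Lemma 3.1, also leads to (3.9). The printed estimate equals $(x^k,y^k)/\alpha_{k-1}$, and

$$\|Ax^k/\alpha_{k-1}-b\|\ge(1/\bar\alpha-1)\|b\|,$$

so it cannot approach the feasible set when $b\ne0$. When $b=0$, the optimal set of $(\mathcal P)$ is a cone and $1/\alpha_{k-1}\le\sqrt2$, so the printed statement follows from ours.

## 4. An extension

Nondegeneracy was used only to bound $\theta$. With a reduction rule that does not involve $\theta$, we can avoid it by applying the inner product of Lemma 3.1 to two consecutive iterates. As before, $h^k=(T^k)^{-1}(t^{k+1}-t^k)$.

**PROPOSITION 4.1.** *Under Assumption A alone, let $N=(4m+\omega\|x^*\|^2)^{1/2}$ and $0<\delta\le1/(4N)$. Run the QLPPF Algorithm with $\alpha_k=\alpha:=1/(1+\delta)$ for all $k$, and suppose that its first step satisfies $\|h^1\|\le1/2$. Then the algorithm is well defined, and the distance bounds of Theorem 3.4 hold.*

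*Proof.* We show that $\|h^k\|\le1/2$ for all $k$. Suppose that this holds for $k-1$, and put $q=h^{k-1}\circ h^{k-1}$, so that $0\le q\le e$ and $\|q\|\le1/4$. Abbreviate

$$(\epsilon,\gamma)=(\epsilon_{k-1},\gamma_{k-1}),\qquad x=x^k,\qquad h=h^k,$$

and let $\Delta$ denote the change from iterate $k$ to iterate $k+1$. Iterate $k$ is $(\epsilon,\gamma)$-central by Lemma 3.2(b), so (3.3) gives $\omega\|x\|^2\le N^2$.

We have $B\Delta t=0$, $A\Delta x=0$, and $\Delta t=\alpha\epsilon(\Delta x-\delta x)-A^T\Delta p$. Hence

$$\Delta t^T\Delta z=\alpha\epsilon(\Delta x-\delta x)^T\Delta x\ge-\alpha\epsilon\delta^2\|x\|^2/4.$$

On the other hand, (3.6) and (3.7) give

$$\Delta t^T\Delta z=h^T\big(\alpha\gamma(e-h)-\gamma(e-q)\big)=\alpha\gamma\,h^T\big(q-\delta(e-q)-h\big).$$

Combining the two relations and using $\sqrt m\le N/2$, we obtain

$$\|h\|^2\le\left(\tfrac14+\delta\sqrt m\right)\|h\|+\tfrac14\delta^2N^2\le\tfrac38\|h\|+\tfrac1{64}.$$

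This forces $\|h\|\le1/2$. Thus iterate $k+1$ is $(\epsilon_k,\gamma_k)$-central for every $k$, which is all that the distance bounds in the proof of Theorem 3.4 require. □
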